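# A Short Proof of the Limit Theorem for Quantile Divergence Sampling, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

A sampling budget is to be divided sequentially among finitely many systems in order to find the one with the largest quantile. Shin, Broadie, and Zeevi proposed the Quantile Divergence algorithm for this task. Their main theorem asserts that the algorithm is consistent and that its efficiency converges to that of an explicit target allocation. We give a short, elementary proof of both conclusions, with almost sure convergence of the allocation. Because a sample quantile is one of the observations, a union bound can replace the uniform convergence theory of density estimators. The theorem is false under its printed hypotheses, so we correct them, and we show by counterexamples that none of the corrections can be omitted.

*Key words:* quantile, ordinal optimization, adaptive allocation, kernel density estimation

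## 1. Introduction

Suppose that $k$ unknown distributions, called *systems*, are ranked by their $p$th quantiles. A good division of the sampling budget depends on these quantiles and on the densities at them. The Quantile Divergence algorithm for continuous distributions (QD-C) of Shin et al. (2022), hereafter SBZ, estimates both and computes a target allocation from the estimates. It then samples the system that is furthest behind its target.

Our subject is the main guarantee for this algorithm, Theorem 2 of SBZ, which is restated in §3.3. We follow the statement and numbering of their submitted manuscript and its online supplement, and have not compared these with the journal version. Our contributions are the following.

(i) We derive consistency and the limiting efficiency from one pathwise argument and two short lemmas. The only probabilistic tools are the strong law, Bernstein's inequality, and the Borel–Cantelli lemma.

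(ii) We show that the printed statement is false. Its consistency claim fails for every usual kernel and every admissible bandwidth.

(iii) We identify the corrections needed. The kernel is taken to be bounded, and the bandwidth to satisfy $nh(n)/\log n\to\infty$. For consistency, we use the density condition that SBZ impose only for the limit, and we exclude ties among the inferior quantiles. If any one of these four requirements is omitted, the result fails. The limiting efficiency is also determined when ties are present.

Related work is discussed in §2, the model is set up in §3, and the results are stated in §4. Appendix A contains the entire proof of the theorem. Appendix B contains the counterexamples, on which that proof does not depend.

## 2. Literature Review

**Quantile-based Ordinal Optimization.** The large deviations approach to budget allocation is due to Glynn and Juneja (2004) and was adapted to quantiles by Pasupathy et al. (2010). The closest work to ours is SBZ itself. Their proof of Theorem 2 obtains consistency from Proposition A.3 of Peng et al. (2016). It then combines their Proposition 1 and Lemmas B.2 and B.3 with the assertion, not proved there, that the allocation follows its target. In proving their Proposition A.1, they observe that the estimates for a system converge even if its sampling stops. We borrow that observation and use it once for both conclusions, so no separate proof of consistency is needed.

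**Tracking an Estimated Allocation.** For means, Garivier and Kaufmann (2016) reduce the optimal allocation to a scalar equation (their Theorem 5) and analyze tracking with forced exploration (their Lemma 8). Our Lemma A.2 is a version of their reduction. Our tracking step is a last-visit argument of a kind common in adaptive design (Baldi Antognini and Zagoraiou 2015). The transfer of almost sure limits to adaptive sample sizes is also standard (Melfi and Page 2000).

Wu and Zhou (2018) prove convergence of related allocation rules for normal systems with distinct means, and they use poor initial samples to halt the sampling of a system over a finite horizon. Li and Wan (2026) show that tied inferior means can prevent exponential decay of the error probability. In our examples the best system is abandoned forever.

**Kernel Density Estimation.** SBZ rely on Parzen (1962) for convergence in probability. For almost sure convergence they use the uniform result of Nadaraya (1965), under four further conditions. Sharper uniform results rest on empirical process theory (Einmahl and Mason 2005). We keep the classical bias calculation found in Parzen's paper. We control the fluctuations only at the observations, by the familiar leave-one-out device, which requires neither continuity nor bounded variation of the kernel.

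## 3. Formulation

### 3.1. Model Primitives

Fix $p\in(0,1)$. System $j$ has a continuous distribution function $F_j$ with support $\mathscr H_j$ and $p$th quantile $\xi_j$, where $\xi_1>\xi_2\ge\dots\ge\xi_k$. The conditions of SBZ on the distributions, the kernel $K$, and the bandwidths $h(n)>0$ are:

- **(F1)** $\xi_j$ is the only solution of $F_j(z)=p$.
- **(F2)** Every $\mathscr H_j$ contains $[\xi_k,\xi_1]$.
- **(F3)** On the interval $\mathscr H_j$, the function $F_j$ is of class $C^2$ with positive density $f_j$.
- **(K1)** $K$ is integrable and $\int K=1$.
- **(K2)** $uK(u)\to0$ as $|u|\to\infty$.
- **(K3)** $h(n)\to0$ and $nh(n)\to\infty$.

We draw independent i.i.d. streams $X_{j1},X_{j2},\ldots\sim F_j$ in advance, and reveal $X_{jn}$ when system $j$ is sampled for the $n$th time. This does not change the law of the sampling process. Let $q_j(n)$ be the $\lceil np\rceil$th smallest of $X_{j1},\dots,X_{jn}$, and put

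$$\varphi_j(n)=\frac1n\sum_{i=1}^nK_{h(n)}\big(q_j(n)-X_{ji}\big),\qquad K_h(z)=\frac{K(z/h)}{h}.$$

Let $N_{jt}$ count the samples from system $j$ among the first $t$. The proportions $\alpha_{jt}=N_{jt}/t$ form a vector $\boldsymbol\alpha_t$ in the probability simplex $\Delta$. An algorithm is *consistent* if every $N_{jt}\to\infty$ in probability. Since the counts are monotone, this is equivalent to almost sure divergence.

### 3.2. Large Deviations Preliminaries

SBZ measure an allocation by its rate function

$$\rho(\boldsymbol\alpha)=\min_{j\ne1}\inf_z\{\alpha_1I_1(z)+\alpha_jI_j(z)\},\qquad I_j(z)=p\log\frac p{F_j(z)}+(1-p)\log\frac{1-p}{1-F_j(z)}.\tag{1}$$

We use (1) only as a definition. As an infimum of linear functions, $\rho$ is concave. It is finite by (F2) and positive in the interior of $\Delta$ by (F1). With $\rho^*=\max_\Delta\rho$, the *relative efficiency* is $\mathscr R_t=\rho(\boldsymbol\alpha_t)/\rho^*\in[0,1]$.

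Suppose that $\boldsymbol x\in\mathbb R^k$ has a unique largest coordinate $x_b$ and that $\boldsymbol y\in\mathbb R^k$ has no zero coordinate. Define

$$J(\boldsymbol\alpha;\boldsymbol x,\boldsymbol y)=\min_{j\ne b}\frac{(x_b-x_j)^2}{1/(\alpha_by_b^2)+1/(\alpha_jy_j^2)},\tag{2}$$

with $J=0$ if some $\alpha_j=0$. Let $\boldsymbol a(\boldsymbol x,\boldsymbol y)$ be its maximizer over $\Delta$, which is unique by Lemma A.2. The target allocation of SBZ is $\boldsymbol\alpha^\delta=\boldsymbol a(\boldsymbol\xi,\boldsymbol f)$, where $\boldsymbol f=(f_1(\xi_1),\dots,f_k(\xi_k))$.

### 3.3. Problem Formulation

> **ALGORITHM: QD-C** $(n_0,m,K,h)$
>
> Sample every system $n_0\ge1$ times. At each stage $t=kn_0,\ kn_0+m,\ kn_0+2m,\dots$:
>
> 1. Set $x_{jt}=q_j(N_{jt})$, $y_{jt}=\varphi_j(N_{jt})$, and $\hat{\boldsymbol\alpha}_t=\boldsymbol a(\boldsymbol x_t,\boldsymbol y_t)$.
> 2. Give the next batch of $m$ samples to any system that maximizes $\hat\alpha_{jt}-\alpha_{jt}$.

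SBZ also give a rule for equal sample quantiles, which almost surely is never used because the $F_j$ are continuous. Their algorithm divides by the density estimates and so presupposes, as we do, that these are nonzero. This is automatic if $K\ge0$ and $K(0)>0$.

Theorem 2 of SBZ makes two claims under (K1)–(K3). The first is that (F1)–(F2) imply consistency of QD-C. The second is that, if (F3) holds as well,

$$\mathsf E(\mathscr R_t)\to\rho(\boldsymbol\alpha^\delta)/\rho^*\quad\text{as }t\to\infty.\tag{3}$$

## 4. Main Theoretical Results

### 4.1. The Limit Theorem

We use two further conditions on the tuning parameters:

- **(B1)** $K$ is bounded.
- **(B2)** $nh(n)/\log n\to\infty$.

They hold for the normal, uniform, and triangular kernels with $h(n)=cn^{-\gamma}$, $0<\gamma<1$. They are weaker than conditions (K4) and (K6), which SBZ add for their almost sure result. Let $A=\{N_{1t}\to\infty\}$ be the event that the best system is never abandoned.

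**THEOREM 1 (Limiting behavior of QD-C).** *Assume (F1)–(F3), (K1)–(K3), and (B1)–(B2).*

*(a) If $\xi_2,\dots,\xi_k$ are distinct, then $\boldsymbol\alpha_t\to\boldsymbol\alpha^\delta$ almost surely, QD-C is consistent, and (3) holds.*

*(b) With or without ties, $\boldsymbol\alpha_t\to\boldsymbol\alpha^\delta$ almost surely on $A$, and*

$$\mathsf E(\mathscr R_t)\to\mathsf P(A)\,\rho(\boldsymbol\alpha^\delta)/\rho^*.$$

*In particular, (3) holds if and only if QD-C is consistent.*

The proof runs as follows. The estimates converge however the samples are allocated, so the targets converge, and the sampling proportions follow them. The limiting target is positive. Hence every system is sampled infinitely often, and the limits of the estimates are the true values.

**Remark 1 (Forced sampling).** Modify QD-C so that a least-sampled system receives the batch whenever $\min_jN_{jt}\le c\log t$, with $c>0$, as in the naive algorithm of SBZ. This variant is consistent for all distributions. A forced batch at a late stage satisfies (A.3) below, so the proof of Theorem 1(b) applies unchanged. Under (B1)–(B2), both printed claims of SBZ are therefore true for this variant, ties included.

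**Remark 2 (Near-optimality).** Put $Q_j(z)=f_j(\xi_j)^2(z-\xi_j)^2/(2p(1-p))$, and suppose that $\lambda Q_j\le I_j\le\Lambda Q_j$ on $[\xi_k,\xi_1]$ for every $j$. Replacing each $I_j$ by $Q_j$ in (1) gives $J(\boldsymbol\alpha;\boldsymbol\xi,\boldsymbol f)/(2p(1-p))$, which $\boldsymbol\alpha^\delta$ maximizes. By monotonicity, the infima in both versions can be restricted to $[\xi_j,\xi_1]$. Hence $\rho(\boldsymbol\alpha^\delta)/\rho^*\ge\lambda/\Lambda$.

Taylor's formula gives $I_j(z)/Q_j(z)\to1$ as $z\to\xi_j$. For translates of fixed distributions, the limit in (3) thus tends to one as $\xi_1-\xi_k\to0$. Proposition 3 of SBZ, in which only $\xi_1-\xi_2$ shrinks, is a separate statement that we neither use nor reprove.

### 4.2. Necessity of the Corrections

**PROPOSITION 1 (Failure of consistency).** *Let $k=3$ and $p=1/2$, with $n_0$ and $m$ arbitrary. In each of the following cases there are continuous distributions satisfying (F1)–(F2) for which $\mathsf P(A)<1$.*

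*(a) $K$ and $h$ are arbitrary subject to (K1)–(K3), (B1), $K\ge0$, and $K(0)>0$.*

*(b) $K$ is uniform, $h$ is a suitable sequence satisfying (K3) and (B2), and the quantiles are distinct.*

*(c) $K$ is uniform, $h$ is a suitable sequence satisfying (K3) and (B2), and (F3) holds.*

**PROPOSITION 2 (Failure of the limit).** *Let $k=2$, $p=1/2$, and $n_0=m=1$. Under (F1)–(F3) and (K1)–(K3), the limit (3) can fail (a) when (B1) holds, and (b) when (B2) holds.*

Proposition 1(a) shows that no usual tuning makes the printed statement true. The other four examples remove from Theorem 1(a), one at a time, (F3), distinctness, (B2), and (B1).

**Remark 3 (Sources of the failures).** The map $\boldsymbol a$ degenerates when the two leading quantiles merge or a density vanishes, and Proposition 1 exploits this. Proposition 2 reflects a different problem. QD-C pauses a system whose density is overestimated, so it favors sample sizes at which the estimate is poor. Convergence in probability at fixed sample sizes, on which Lemma B.3 of SBZ relies, does not control such errors.

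## 5. Concluding Remarks

Once the estimators converge along each stream, the analysis of QD-C is deterministic. Under (F3) and (B1)–(B2), the only obstruction is a tie between inferior systems, and logarithmic forced sampling removes it. The bandwidth in Proposition 1(c) is admissible but contrived. We do not know whether ties can cause inconsistency under (F3) when $h(n)=n^{-1/5}$.

## References

Bahadur RR (1966) A note on quantiles in large samples. *Ann. Math. Statist.* 37:577–580.

Baldi Antognini A, Zagoraiou M (2015) On the almost sure convergence of adaptive allocation procedures. *Bernoulli* 21:881–908.

Dvoretzky A, Kiefer J, Wolfowitz J (1956) Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* 27:642–669.

Einmahl U, Mason DM (2005) Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* 33:1380–1403.

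Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *Proc. 29th Conf. on Learning Theory*. arXiv:1602.04589.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. 2004 Winter Simulation Conf.*, 577–585.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Mallows CL (1968) An inequality involving multinomial probabilities. *Biometrika* 55:422–424.

Melfi VF, Page C (2000) Estimation after adaptive allocation. *J. Statist. Plann. Inference* 87:353–363.

Nadaraya EA (1965) On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* 10:186–190.

Parzen E (1962) On estimation of a probability density function and mode. *Ann. Math. Statist.* 33:1065–1076.

Pasupathy R, Szechtman R, Yücesan E (2010) Selecting small quantiles. *Proc. 2010 Winter Simulation Conf.*, 2762–2770.

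Peng Y, Chen CH, Fu MC, Hu JQ (2016) Dynamic sampling allocation and design selection. *INFORMS J. Comput.* 28:195–208.

Shin D, Broadie M, Zeevi A (2022) Practical nonparametric sampling strategies for quantile-based ordinal optimization. *INFORMS J. Comput.*, doi:10.1287/ijoc.2021.1071.

Wu D, Zhou E (2018) Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

## Appendix A: Proofs

### A.1. Proof for the Main Result

The proof uses two lemmas, neither of which involves the algorithm. They are proved in §A.2.

**LEMMA A.1 (Estimates along one stream).** *Under the assumptions of Theorem 1, $q_j(n)\to\xi_j$ and $\varphi_j(n)\to f_j(\xi_j)$ almost surely.*

**LEMMA A.2 (The target map).** *Put $d_j=(x_b-x_j)^2$. The maximizer $\boldsymbol a(\boldsymbol x,\boldsymbol y)$ of (2) is unique, strictly positive, and continuous in $(\boldsymbol x,\boldsymbol y)$. It is proportional to the vector with coordinates*

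$$w_b=\frac1{y_b^2u},\qquad w_j=\frac1{y_j^2(d_j-u)}\quad(j\ne b),\tag{A.1}$$

*where $u$ is the unique point of $(0,\min_{j\ne b}d_j)$ at which*

$$\sum_{j\ne b}(w_jy_j)^2-(w_by_b)^2=0.\tag{A.2}$$

*Proof of Theorem 1.* Fix a sample path on which the limits in Lemma A.1 hold, and on which the observations differ from one another and from all the $\xi_j$. Almost every path has these properties.

*Step 1: The targets converge.* Each count $N_{jt}$ either tends to infinity or is eventually constant. Hence $(\boldsymbol x_t,\boldsymbol y_t)$ has a limit $(\boldsymbol x,\boldsymbol y)$. In the first case, $(x_j,y_j)=(\xi_j,f_j(\xi_j))$. In the second, $x_j$ is an observation from system $j$ and $y_j\neq0$.

A repeated coordinate of $\boldsymbol x$ must therefore be a repeated true quantile. So $\boldsymbol x$ has a unique largest coordinate if the quantiles are distinct. The same is true on $A$, where $x_1=\xi_1$ exceeds any repeated quantile. In either situation, Lemma A.2 gives $\hat{\boldsymbol\alpha}_t\to\boldsymbol a:=\boldsymbol a(\boldsymbol x,\boldsymbol y)>0$.

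*Step 2: The proportions follow.* Fix $\varepsilon>0$. The differences $\hat\alpha_{js}-\alpha_{js}$ sum to zero, so the largest is nonnegative. Hence there is $t_0\ge kn_0$ such that system $j$ receives a batch at a stage $s\ge t_0$ only if

$$N_{js}\le(a_j+\varepsilon)s.\tag{A.3}$$

Considering the last batch, if any, that system $j$ began before $t$, we get

$$N_{jt}\le\max\{t_0,(a_j+\varepsilon)t\}+m.$$

Thus $\limsup_t\alpha_{jt}\le a_j$ for every $j$. Both vectors sum to one, so $\boldsymbol\alpha_t\to\boldsymbol a$. Since $\boldsymbol a>0$, every system is sampled infinitely often. Therefore $(\boldsymbol x,\boldsymbol y)=(\boldsymbol\xi,\boldsymbol f)$ and $\boldsymbol a=\boldsymbol\alpha^\delta$. In particular, distinct quantiles imply $\mathsf P(A)=1$.

*Step 3: Expectations.* The finite concave function $\rho$ is continuous at the interior point $\boldsymbol\alpha^\delta$, so $\rho(\boldsymbol\alpha_t)\to\rho(\boldsymbol\alpha^\delta)$ on $A$. Off $A$ we have $\alpha_{1t}\to0$. For $z\in(\xi_2,\xi_1)$, the value $I_1(z)$ is finite and $\rho(\boldsymbol\alpha_t)\le\alpha_{1t}I_1(z)+I_2(z)$. Letting $t\to\infty$ and then $z\downarrow\xi_2$ shows that $\rho(\boldsymbol\alpha_t)\to0$ off $A$. Bounded convergence finishes the proof. □

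### A.2. Proofs for Auxiliary Lemmas

We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_n$ are i.i.d. and centered, with $|Z_i|\le M$ and variance at most $v$, then their average $\bar Z$ satisfies

$$\mathsf P(|\bar Z|>\varepsilon)\le2\exp\big(-n\varepsilon^2/(2v+2M\varepsilon/3)\big).$$

*Proof of Lemma A.1.* Drop the index $j$. Since $F(\xi-\varepsilon)<p<F(\xi+\varepsilon)$, the strong law at $\xi\pm\varepsilon$ gives $q(n)\to\xi$.

As $0<F(\xi)<1$, we can choose $\eta>0$ with $U=[\xi-2\eta,\xi+2\eta]$ inside the support. For $|z-\xi|\le\eta$,

$$\mu_h(z):=\mathsf E K_h(z-X)=\int K(u)\,(f\mathbf 1_U)(z-hu)\,du+\mathsf E\big[K_h(z-X);\,X\notin U\big].$$

The last term is at most $\eta^{-1}\sup_{|u|\ge\eta/h}|uK(u)|$ in absolute value, and this tends to zero by (K2). Dominated convergence then gives $\mu_h(z)\to f(\xi)$ as $(z,h)\to(\xi,0)$.

The same decomposition for $|K|$ bounds $\mathsf E|K_h(z-X)|$ uniformly for $|z-\xi|\le\eta$ and small $h$. By (B1), both the magnitude and the variance of $K_h(z-X)$ are then $O(1/h)$.

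Take $h=h(n)$ and fix $\varepsilon>0$. Condition on $X_i$, apply Bernstein's inequality to the other $n-1$ observations, and sum over $i$. For some $c>0$ and all large $n$,

$$\mathsf P\Big(\exists\, i\le n:\ |X_i-\xi|\le\eta,\ \Big|\frac1{n-1}\sum_{l\le n,\ l\ne i}K_h(X_i-X_l)-\mu_h(X_i)\Big|>\varepsilon\Big)\le2ne^{-cnh}.$$

These bounds are summable by (B2). The point $q(n)$ is one of the $X_i$ and tends to $\xi$. The Borel–Cantelli lemma therefore gives, almost surely,

$$\varphi(n)=\frac{K(0)}{nh}+\frac{n-1}n\big(\mu_h(q(n))+o(1)\big)\to f(\xi).\qquad\square$$

*Proof of Lemma A.2.* The function $J$ is homogeneous of degree one in $\boldsymbol\alpha$, and it is positive exactly when $\boldsymbol\alpha>0$. Its maximizers on $\Delta$ are thus the normalized minimizers of $\sum_jw_j$ subject to $\boldsymbol w>0$ and $J(\boldsymbol w)\ge1$. In the variables $u_j=1/(w_jy_j^2)$, this is the problem of minimizing $\sum_j1/(y_j^2u_j)$ subject to $u_b+u_j\le d_j$ for $j\ne b$.

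Given $u_b=u$, the unique best choice is $u_j=d_j-u$, which is (A.1). The derivative of the resulting objective in $u$ is the left side of (A.2). It increases strictly from $-\infty$ to $\infty$ on $(0,\min_{j\ne b}d_j)$, so its single zero is the unique minimizer. The index $b$ and the signs of this derivative at $u\pm\varepsilon$ persist under small changes of $(\boldsymbol x,\boldsymbol y)$. Hence $u$ is continuous, and so is $\boldsymbol a$. □

## Appendix B: Counterexamples

Write $g_j(n)=n\varphi_j(n)$, and let $\hat F_{jn}$ be the empirical distribution function of the first $n$ observations in stream $j$. The uniform kernel is $\frac12\mathbf 1_{[-1,1]}$.

### B.1. Proof of Proposition 1

Let $F_1$ be normal with median above $\xi_2$. We specify $F_2$ and $F_3$ near their medians, and extend them to have smooth positive densities elsewhere on $\mathbb R$. Then (F1)–(F2) hold.

Put $\epsilon_n=\sqrt{\log(n+1)/n}$. The inequality $\mathsf P(\sup|\hat F_{jn}-F_j|>\varepsilon)\le Ce^{-2n\varepsilon^2}$ of Dvoretzky et al. (1956) implies that, almost surely,

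$$\sup|\hat F_{jn}-F_j|=O(\epsilon_n),\qquad F_j(q_j(n))-\tfrac12=O(\epsilon_n).\tag{B.1}$$

Condition on streams 2 and 3, so that $q_2(\cdot)$ and $q_3(\cdot)$ are fixed bounded sequences with no common value. Constants below may depend on these streams. They do not depend on stream 1 or on the small number $\eta>0$ introduced next.

The initial estimate $y_1=\varphi_1(n_0)$ lies between the positive constants $K(0)/(n_0h(n_0))$ and $\sup K/h(n_0)$. With positive conditional probability, $q_1(n_0)$ is so negative that, until system 1 is sampled again,

$$b\in\{2,3\}\quad\text{and}\quad y_1^2(d_1-d)\ge1/\eta,\qquad\text{where }d=(x_2-x_3)^2>0.$$

Here we use the notation of Lemma A.2 for the current estimates. We show that, for small $\eta$, system 1 is then never sampled again.

Suppose instead that it receives its first batch at stage $t$. Put $T_j=t\hat\alpha_{jt}$, $n=N_{2t}$, $n'=N_{3t}$, and $\nu=\min(n,n')$. In (A.1) we have $0<u<d$, so $w_1\le\eta$ and $w_j\ge1/(y_j^2d)$ for $j=2,3$. Also, the three numbers $T_j-N_{jt}$ sum to zero, and the first is the largest. These facts give

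$$1\le T_1\le\eta\,d\,y_j^2\,T_j,\qquad|T_j-N_{jt}|\le2T_1\qquad(j=2,3).\tag{B.2}$$

*Case (a).* Let $F_2(z)=F_3(z)=\frac12+\operatorname{sgn}(z)|z|^{1/4}$ near zero. By (B.1), $q_j(n)=O(n^{-3/2})$, so $d=O(\nu^{-3})$. For the system $j$ whose count is $\nu$, we have $y_j\le\sup K/h(\nu)=O(\nu)$. Then (B.2) gives

$$T_1\le C\eta(\nu+2T_1)/\nu\le3C\eta T_1,$$

which is impossible for small $\eta$.

*A reduction for cases (b) and (c).* In both constructions below, $\varphi_j(n)$ is bounded and $g_j(n)\to\infty$ for $j=2,3$. Then (B.2) gives $N_{jt}/T_j=1+O(\eta d)$ and $T_1y_1/(T_jy_j)=O(\eta d)$. Equation (A.2) gives $|(T_2y_2)^2-(T_3y_3)^2|=(T_1y_1)^2$. Combining these, for small $\eta$,

$$\Big|\log\frac{g_2(n)}{g_3(n')}\Big|\le C\eta d.$$

Moreover, (B.2) gives $1\le T_1\le C\eta t$, so a small $\eta$ excludes any given finite set of pairs $(n,n')$. We therefore have a contradiction if, for some $c>0$ and all but finitely many pairs,

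$$\Big|\log\frac{g_2(n)}{g_3(n')}\Big|\ge c\,\big(q_2(n)-q_3(n')\big)^2.\tag{B.3}$$

Since $g_j(n)\to\infty$ and the $q_j$ are bounded, it suffices to check (B.3) when both $n$ and $n'$ are large. For the uniform kernel, with $q=q_j(n)$ and $h=h(n)$, (B.1) yields

$$\varphi_j(n)=\frac{F_j(q+h)-F_j(q-h)}{2h}+O(\epsilon_n/h).\tag{B.4}$$

*Case (b).* Let $F_j(z)=\frac12+\kappa_j(z-\xi_j)^3$ near $\xi_j$, with $\xi_2>\xi_3$ and $(\kappa_2,\kappa_3)=(1,2)$. Choose $h(n)$ so that $nh(n)^2$ is the largest power of 4 not exceeding $n^{4/5}$. Then $h(n)\asymp n^{-1/10}$, and (B.1) and (B.4) give

$$\varphi_j(n)=\kappa_jh^2+O(\epsilon_n^{2/3}+\epsilon_n/h)\sim\kappa_jh^2.$$

Hence $\log_2(g_2(n)/g_3(n'))$ is within $o(1)$ of an odd integer as $\nu\to\infty$, and (B.3) follows.

*Case (c).* Let $F_j(z)=\frac12+\kappa_j(z+z^3)$ near zero, with $(\kappa_2,\kappa_3)=(1,16)$, so that (F3) holds. Let $r(n)$ be the least odd integer that is at least $n^{1/4}+1$, and define $h(n)$ by $n(1+h(n)^2)=r(n)^4$. Then $h(n)\asymp n^{-1/8}$, and (B.1) and (B.4) give

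$$g_j(n)=\kappa_jr(n)^4+O(n\epsilon_n^2+n\epsilon_n/h)=\kappa_jr(n)^4+o(r(n)^3).$$

Thus $g_2(n)^{1/4}=r(n)+o(1)$ and $g_3(n')^{1/4}=2r(n')+o(1)$. By parity these differ by at least $1/2$ for large $\nu$, and the smaller is $O(\nu^{1/4})$. The left side of (B.3) is therefore at least a positive multiple of $\nu^{-1/4}$. Since $(q_2(n)-q_3(n'))^2=O(\epsilon_\nu^2)$, (B.3) holds. □

### B.2. Proof of Proposition 2

Let $F_2$ be uniform on $[-\frac12,\frac12]$, and let $F_1$ be uniform with density 9 and median $\delta=1/20$. Then (F1)–(F3) hold, and (A.2) gives $\boldsymbol\alpha^\delta=(0.1,0.9)$. Inside the supports,

$$I_j(z)=-\tfrac12\log\big(1-4f_j^2(z-\xi_j)^2\big)\ge2f_j^2(z-\xi_j)^2,$$

and $I_j=\infty$ elsewhere. Hence $\rho(\boldsymbol\alpha^\delta)\ge1.62\,\delta^2$, whereas $\alpha_2\le2/3$ implies $\rho(\boldsymbol\alpha)\le\frac23I_2(\delta)<1.35\,\delta^2$. It suffices to arrange that $\mathsf P(N_{2,3L}>2L)\to0$ along a sequence $L=L_r\to\infty$.

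By (A.2), $\hat\alpha_{1t}y_{1t}=\hat\alpha_{2t}y_{2t}$, so QD-C samples a system with the smaller value of $g_j(N_{jt})$. If $N_{2,3L}>2L$, then system 2 was chosen at every count in $[L,2L]$ while system 1 had fewer than $L$ samples. This forces

$$\max_{L\le n\le2L}g_2(n)\le\max_{n<L}g_1(n).\tag{B.5}$$

We choose $L_r>2L_{r-1}$ inductively, and set $h(n)=n^{-1/10}$ outside the windows $[L_r,2L_r]$. The table gives the kernel, the constant bandwidth on the $r$th window, and two auxiliary parameters, with $L=L_r$.

| Case | Kernel | $h$ on the window | $\ell$ | $M$ |
|---|---|---|---|---|
| (a) | uniform | $r/L$ | $1/L$ | $21r$ |
| (b) | $\frac37\lvert u\rvert^{-1/7}$ for $0<\lvert u\rvert\le1$; $K(0)=1$; zero otherwise | $L^{-0.99}$ | $L^{-1.1}$ | $2$ |

Both cases satisfy (K1)–(K3). Case (a) satisfies (B1), and case (b) satisfies (B2). Fix $r$ and the earlier windows. We show that the probability of (B.5) tends to zero as $L\to\infty$. Choosing $L_r$ to make it less than $1/r$ then completes the proof.

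*Step 1: The right side of (B.5).* If $h(n)=n^{-1/10}$ for all large $n$, then $\varphi_1(n)\to9$ almost surely. In case (a) this is Lemma A.1. In case (b), repeat its proof with a sixth moment in place of Bernstein's inequality. For $z$ near $\xi_1$ and small $h$, the variable $K_h(z-X)$ has mean 9 and sixth moment $9h^{-5}\int K^6<\infty$. The centered average of $n-1$ copies thus has sixth moment $O(n^{-3}h^{-5})=O(n^{-5/2})$. Markov's inequality and the union bound over $n$ observations give the summable bound $O(n^{-3/2})$.

In both cases, it follows that $\max_{n<L}g_1(n)\le10L$ with probability tending to one.

*Step 2: Crowded cells.* Divide $[-\frac12,\frac12]$ into consecutive cells of length $\ell$, discarding any remainder. Call a cell *crowded* if it contains at least $M$ of the first $L$ observations of stream 2. The probability of this tends to a positive constant in case (a) and is asymptotic to $L^{-1/5}/2$ in case (b). It is therefore at least $L^{-1/4}$ for large $L$.

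Multinomial counts $Z_i$ satisfy $\mathsf P(Z_i\le s_i\text{ for all }i)\le\prod_i\mathsf P(Z_i\le s_i)$ (Mallows 1968). So the probability that some run of $\lfloor L^{1/3}\rfloor$ consecutive cells has no crowded cell is at most

$$L^2\exp\big(-L^{-1/4}\lfloor L^{1/3}\rfloor\big)\to0.$$

*Step 3: The left side of (B.5).* For this uniform distribution, the representation of Bahadur (1966) reads $q_2(n)=\frac12-\hat F_{2n}(0)+o(n^{-1/2})$ almost surely. By the central limit theorem, $\sqrt L\,(q_2(2L)-q_2(L))$ is asymptotically normal with variance $1/8$. With probability tending to one, the open interval between these two medians is therefore longer than $2L^{-2/3}$. By Step 2, with probability tending to one it also contains a crowded cell.

Successive sample medians are equal or adjacent in the ordered sample. Hence, for some $n\in[L,2L]$, the median $q_2(n)$ is one of the first $L$ observations and lies in that cell. In case (a), this gives $g_2(n)\ge M/(2h)>10L$. In case (b), for large $L$,

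$$g_2(n)\ge\tfrac37h^{-1}(h/\ell)^{1/7}=\tfrac37L^{0.99+0.11/7}>10L.$$

Together with Step 1, this shows that the probability of (B.5) tends to zero. □
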